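# Coupled Replicas Can Correct a Wrong Noise Level in Large Gaussian CDMA Systems and the Ising Linear Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study many coupled replicas of a Bayesian detector that assumes the wrong noise level. The setting is the large-system limit of CDMA with binary inputs and Gaussian chips, or equivalently the Ising linear perceptron, anywhere off the first-order transition line. Suppose that a coupling, symmetric in the users and independent of the data, gives all multi-overlaps between the replicas their Nishimori values. We prove that the average of the replicas is then asymptotically Bayes-optimal. This holds at every assumed noise level, including zero, and a suitable coupling can be chosen from the received power alone. We also treat uniformly convex (attractive) single-site couplings, with the number of replicas sent to infinity first. None is optimal in mean square when the noise is underestimated, and the pairwise one fails at every wrong noise level. An explicit entropic coupling is optimal when the noise is overestimated beyond an explicit threshold.

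## I. Introduction

Bayesian inference is optimal when the model behind the data is known. In a large system one wrong parameter can be costly. A posterior that underestimates the noise behaves like a spin glass at too low a temperature, and message passing on it may fail to converge [1,3]. One remedy from statistical physics is to replace the system by many interacting copies, or replicas, and to average over them.

Neirotti and Saad [1,2] took this route for signal detection in Code Division Multiple Access (CDMA) and for learning in the Ising linear perceptron (ILP). They tuned the correlation between replicas until the mean and variance of the gauged local fields agreed. The assumed noise level then cancelled from their update equations. Their derivation is heuristic and is carried out on messages. It leaves open whether a distribution on replicas, built on the wrong likelihood, can have the optimal marginals.

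Antenucci *et al.* [4] later observed a similar effect in low-rank matrix estimation, and conjectured that restoring one Nishimori condition restores the optimal error. Attractively coupled replicas also underlie local-entropy methods [5]. In this paper we prove that a wrong noise level can be corrected by coupling replicas, and we show that the choice of coupling matters.

There are $K$ users and $N$ chips, with $K\to\infty$ and $K/N\to\beta\in(0,\infty)$. The received signal is
$$y_\mu=\frac1{\sqrt N}\sum_{k=1}^K s_{\mu k}b^0_k+\sigma_0w_\mu ,\tag{1}$$
where $\sigma_0>0$, the bits $b^0_k=\pm1$ are uniform, the $s_{\mu k}$ and $w_\mu$ are standard normal, and all are independent. In the ILP the same equation describes a teacher with binary weights $b^0$ and noisy linear outputs.

Write $S=(s_{\mu k}/\sqrt N)$ and $H(m)=\frac12\|y-Sm\|^2$. The true posterior is $e^{-H(b)/\sigma_0^2}/Z$, and its mean $m^*$ is the optimal estimate. A detector with assumed noise level $\sigma$ and $n$ replicas $\mathbf B=(b^1,\dots,b^n)\in\{\pm1\}^{K\times n}$ uses instead
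$$P_{\sigma,\rho}(\mathbf B)\propto\rho(\mathbf B)\prod_{a=1}^ne^{-H(b^a)/\sigma^2},\qquad \bar b=\frac1n\sum_{a=1}^n b^a .\tag{2}$$
The *coupling* $\rho\ge0$ is non-random, not identically zero, and invariant under permutations of the users. For $\sigma=0$ we take the limiting measure, which is supported on constrained maximum-likelihood solutions.

Our results hold at every load and true noise level off the first-order line.

1. If the coupling gives all multi-overlaps among the replicas their Nishimori values, then $\bar b$ approaches $m^*$ as $n,K\to\infty$, for every fixed $\sigma\ge0$ (Theorem 1). The condition involves the replicas alone. Its one parameter can be estimated from the received power.
2. Take $n\to\infty$ first. If $\sigma<\sigma_0$, no uniformly convex single-site coupling is optimal in mean square. The attractive pairwise coupling fails whenever $\sigma\ne\sigma_0$ (Theorem 2).
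3. In the same limit, an explicit uniformly convex single-site coupling is optimal whenever $\sigma>\max(\sigma_0,1-\sigma_0,\beta/\sigma_0)$ (Theorem 3).

These statements concern the measures (2). We make no claim about the cost of sampling from them.

Throughout, "w.h.p." means with probability tending to one as $K\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Fix $\Lambda$ so large that $\Omega=\{\|S\|\le\Lambda,\ \|y\|\le\Lambda\sqrt K\}$ holds w.h.p. and $K\,\mathbb E[\|S\|^2;\|S\|>\Lambda]\to0$. On $\Omega$, the function $H$ is $C\sqrt K$-Lipschitz on $[-1,1]^K$.

We write $\mathcal L(m)$ for the empirical law of the coordinates of $m$, and $d$ for the quadratic Wasserstein distance. Thus $\sqrt K\,d(\mathcal L(m),\mathcal L(m'))$ is the least distance between $m$ and a permutation of $m'$.

## II. The optimal detector

Tanaka [6] predicted that the optimal detector sees each bit through a scalar Gaussian channel. Let $\mathcal L_E$ be the law of $\tanh(Eb+\sqrt E\,\xi)$, with $b=\pm1$ uniform and $\xi$ standard normal. Let $q_j(E)$ be its $j$th moment, and put $q(E)=q_2(E)$. The potential
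$$\mathcal I(E)=E-\mathbb E\ln\cosh(E+\sqrt E\,\xi)+\frac{\sigma_0^2E-\ln E}{2\beta}$$
has derivative $[\sigma_0^2-1/E+\beta(1-q(E))]/2\beta$. Its stationary points solve the steady-state equation of [1],
$$\sigma_0^2=1/E-\beta(1-q(E)).\tag{3}$$

We call $(\beta,\sigma_0)$ *regular* if $\mathcal I$ has a unique global minimiser $\bar E$. The other points form the first-order line. We use the known theorem [7–9] that at a regular point
$$K^{-1}\,\mathbb E\|b^0-m^*\|^2\to1-q(\bar E).\tag{4}$$
The first lemma shows that regularity excludes very little. It also verifies, for binary inputs, the hypothesis on stationary points made in [8].

**Lemma 1.** *Equation (3) has at most three solutions. For each $\beta$, at most one value of $\sigma_0$ is not regular.*

*Proof.* We have $q'(E)=\mathbb E\operatorname{sech}^4(E+\sqrt E\xi)$ [10]. Shifting the Gaussian gives $q'(E)=e^{-E/2}\,\mathbb E\operatorname{sech}^3(\sqrt E\xi)$. With $E=e^u$,
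$$E^2q'(E)=\sqrt{2/\pi}\;e^{2u-e^u/2}\int_{\mathbb R}\exp\big(z-\tfrac12e^{2z}-3\ln\cosh e^{z+u/2}\big)\,dz .$$
The integrand is jointly log-concave in $(u,z)$. By Prékopa's theorem, $E^2q'(E)$ is therefore strictly log-concave in $u$. It tends to zero at both ends.

The right side of (3) has derivative $(\beta E^2q'(E)-1)/E^2$. So it either decreases strictly, or decreases, increases and decreases again. This gives at most three solutions.

In the second case $\mathcal I$ has two local minimisers $E_-<E_+$ for $\sigma_0^2$ in an interval. There $\mathcal I(E_+)-\mathcal I(E_-)$ has derivative $(E_+-E_-)/2\beta>0$ in $\sigma_0^2$, so it vanishes at most once. ∎

From now on we fix a regular point and write $q=q(\bar E)$. At nearby parameters all global minimisers of $\mathcal I$ are near $\bar E$, and the optimal error is monotone in the noise. Comparing with regular points on either side gives the following stability property.

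**(S)** For each $\delta>0$, if the parameters of a sequence of models converge to a point close enough to $(\beta,\sigma_0)$, then its optimal mean square error per bit is eventually within $\delta$ of $1-q$.

A wrong temperature reweights configurations by exponentially large factors, so we need to control the posterior on that scale. Let $\Sigma$ be the posterior covariance matrix. Part (a) below is the familiar concentration of the overlap [9]. Part (b) is the exponential estimate. Its proof combines the blowing-up idea of [11] with validation on held-out chips.

**Lemma 2.** *(a) $\|m^*\|^2/K\to q$ and $\|\Sigma\|/K\to0$ in probability.*

*(b) For each $\delta>0$ there is $c>0$ such that, w.h.p., the set $\{b:\|b-m^*\|^2>(1-q+\delta)K\}$ has posterior probability at most $e^{-cK}$.*

*Proof. Selecting from a list.* Suppose we have a list of vectors and $N'\ge tN$ chips that were not used to construct it. The squared residual of a listed vector $m$ on those chips is $\sigma_0^2+\|m-b^0\|^2/N$ times a $\chi^2_{N'}$ variable. For $0<a<1$,
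$$\mathbb P\big(|\chi^2_{N'}/N'-1|>a\big)\le2e^{-N'a^2/8}.$$
Let the list have at most $e^{tNa^2/16}$ members, and select the one with least residual. Except with probability $2e^{-tNa^2/16}$, it minimises $\sigma_0^2+\|m-b^0\|^2/N$ over the list up to a factor $(1+a)/(1-a)$.

*Constructing a list.* Fix $\delta\in(0,1)$ and a small $t>0$. Set aside $\lceil tN\rceil$ chips and collect the remaining data $(s_{\mu k},y_\mu)$ in a vector $Y$. Given $b^0$, this vector is Gaussian, with covariance of bounded norm. Put $Y'=\sqrt{1-t}\,Y+\sqrt t\,\Xi$, where $\Xi$ is an independent standard Gaussian vector.

Computing covariances shows that $y'_\mu$ equals $(1-t)N^{-1/2}\sum_ks'_{\mu k}b^0_k$ plus independent Gaussian noise of variance $\sigma_0^2+O(t)$. After rescaling, $Y'$ is a sample of (1) with parameters within $O(t)$ of $(\beta,\sigma_0)$. Let $\varphi(Y')$ be the posterior mean in that model. By (S), its mean square error per bit is at most $1-q+\delta$ when $t$ is small. This also holds conditionally on $b^0$, since flipping a bit together with its spreading code is a symmetry.

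Fix $b^0$, and let $p(Y)$ be the probability over $\Xi$ that $\|\varphi(Y')-b^0\|^2\le(1-q+2\delta)K$. Markov's inequality gives $\mathbb Ep\ge\delta/3$, so $p\ge\delta/6$ with probability at least $\delta/6$.

Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma for shifted Gaussians shows that $\Phi^{-1}(p(Y))$ is $t^{-1/2}$-Lipschitz in $Y$, unless $p\equiv1$. By Gaussian concentration, for every $\gamma>0$ and large $K$,
$$p(Y)\ge\Phi(-\sqrt{\gamma K})\ge e^{-\gamma K}$$
except with exponentially small probability.

Now list $\varphi(Y')$ for $\lceil e^{2\gamma K}\rceil$ independent draws of $\Xi$. When $p(Y)\ge e^{-\gamma K}$, all of them miss the stated accuracy with probability at most $\exp(-e^{\gamma K})$. Select from the list using the chips set aside, with first $a$ and then $\gamma$ small. This gives a randomised estimator $\hat m\in[-1,1]^K$ and a constant $c>0$ such that
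$$\mathbb P\big(\|\hat m-b^0\|^2>(1-q+3\delta)K\big)\le e^{-2cK}.$$

*Consequences.* The extra randomness does not change the posterior. By Markov's inequality, w.h.p. the posterior mass of $\{b:\|b-\hat m\|^2>(1-q+3\delta)K\}$ is at most $e^{-cK}$. Averaging $\|b-\hat m\|^2$ over the posterior then gives
$$K-\|m^*\|^2+\|m^*-\hat m\|^2\le(1-q+4\delta)K .$$
So $\|m^*\|^2/K\ge q-4\delta$ w.h.p., for every $\delta$. The mean of $\|m^*\|^2/K$ tends to $q$ by (4), so it converges to $q$ in probability. The same display now gives $\|m^*-\hat m\|^2\le5\delta K$ w.h.p. Since $\delta$ is arbitrary, the triangle inequality proves (b).

Finally, let $e$ be a top unit eigenvector of $\Sigma$. List the vectors $m^*+je$ for integers $|j|\le2\sqrt K+1$. One of them has squared error at most
$$\|b^0-m^*\|^2-\big(e\cdot(b^0-m^*)\big)^2+1 .$$
Selecting with $\lceil tN\rceil$ additional chips gives an estimator with mean square error at most $(1-q)K-\mathbb E\|\Sigma\|+o(K)$. For small $t$, (S) says that this error is at least $(1-q-\delta)K$. Hence $\mathbb E\|\Sigma\|=o(K)$. ∎

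The next lemma is the decoupling principle [12] together with the Thouless–Anderson–Palmer (TAP) equations. We include the standard cavity argument, because we need the result at every regular point. Put $f(m)=S^{\mathsf T}(y-Sm)$, and let $S_k$ be the $k$th column of $S$.

**Lemma 3.** *The empirical law of the pairs $(m^*_k,f_k(m^*))$ converges weakly, in probability, to the law of*
$$\big(\tanh U,\ \sigma_0^2(U-\bar E\tanh U)\big),\qquad U=\bar Eb+\sqrt{\bar E}\,\xi .$$
*In particular, $d(\mathcal L(m^*),\mathcal L_{\bar E})\to0$ in probability.*

*Proof.* Remove users 1 and 2 and their contributions to $y$. Let $\langle\cdot\rangle$ be the posterior average in the reduced system, and $r$ the residual vector of a posterior sample. Put $\tilde r=r-\langle r\rangle$ and $E'=\|\langle r\rangle\|^2/(N\sigma_0^4)$.

By Bayes' rule, $r$ has the same overall law as $\sigma_0w$, so $\|r\|^2/N\to\sigma_0^2$. By Lemma 2(a), $\tilde r\cdot\langle r\rangle/N\to0$, and $\tilde r^1\cdot\tilde r^2/N\to0$ for two independent samples. Hence $\|\tilde r\|^2/N=\sigma_0^2-\sigma_0^4E'+o(1)$. All limits here are in probability.

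For $\alpha\in\mathbb R^2$, the vector $z=\alpha_1S_1+\alpha_2S_2$ is Gaussian and independent of the reduced system. Compute the first two moments of $\langle e^{-z\cdot\tilde r/\sigma_0^2}\rangle$ over $z$. Since $\|\tilde r\|^2/N$ is uniformly bounded w.h.p., the limits above give
$$\ln\langle e^{-z\cdot\tilde r/\sigma_0^2}\rangle=\tfrac12\|\alpha\|^2(\sigma_0^{-2}-E')+o(1).\tag{5}$$

Take $\alpha_i=b_i^0-b_i$. The residual of the full system is $r+z$. So the posterior weight of $(b_1,b_2)$ is proportional to $e^{-\|z\|^2/2\sigma_0^2}\langle e^{-z\cdot r/\sigma_0^2}\rangle$. Write $S_i\cdot\langle r\rangle=\sigma_0^2\sqrt{E'}\xi_i$, where $\xi_1,\xi_2$ are standard normals, independent of each other and of the reduced system. Then (5) yields
$$m_i^*=\tanh\big(E'b_i^0+\sqrt{E'}\xi_i\big)+o(1),\qquad i=1,2 .$$
Exchangeability of the users and Lemma 2(a) imply $\mathbb E\,q(E')\to q$ and $\mathbb E\,q(E')^2\to q^2$. As $q(\cdot)$ is strictly increasing, $E'\to\bar E$.

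The left side of (5) is convex in $\alpha$, so its gradient also converges. Given $(b_1,b_2)$, the posterior mean of $S_i\cdot\tilde r$ is therefore $-\alpha_i(1-\sigma_0^2\bar E)+o(1)$. That of $S_i\cdot(r+z)$ is $\sigma_0^2(\sqrt{\bar E}\xi_i+\bar E\alpha_i)+o(1)$. Averaging over $(b_1,b_2)$ gives the stated form of $f_i(m^*)$.

The pairs of users 1 and 2 are thus asymptotically independent, with the stated law. By exchangeability, the empirical law converges. ∎

## III. Replicated systems

Let $X$ be the $K\times n$ matrix with columns $b^a-\bar b$. The energy in (2) splits into a collective part and a transverse part,
$$\sum_aH(b^a)=nH(\bar b)+\tfrac12\|SX\|_F^2 .\tag{6}$$
We measure the lack of symmetry between replicas by
$$\kappa(\mathbf B)=\frac{\|X^{\mathsf T}X\|_F}{nK}=\frac{\|XX^{\mathsf T}\|_F}{nK}.$$
It is small when there are many replicas with nearly equal pairwise overlaps.

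At low temperature the transverse system may be glassy. We do not need its free energy, only the fact that it depends on $\bar b$ through $\mathcal L(\bar b)$ alone. The mechanism is the enhanced concentration produced by many nearly orthogonal replicas, due to Subag [13] and to Chen, Panchenko and Subag [14].

Fix an integer $L\ge1$, and let $[\,\cdot\,]$ round each coordinate to a nearest multiple of $1/L$ by a fixed rule. The *cell* of a grid point $m$ is $\{\mathbf B:\rho(\mathbf B)>0,\ [\bar b]=m\}$. There are at most $(2L+1)^K$ cells. For a non-empty cell define
$$G_\sigma(m)=\frac{\sigma^2}n\ln\sum_{\rm cell}\rho(\mathbf B)\,e^{-\sum_aH(b^a)/\sigma^2},\qquad F_\sigma(m)=\frac{\sigma^2}n\ln\sum_{\rm cell}\rho(\mathbf B)\,e^{-\|SX\|_F^2/2\sigma^2},$$
taking limits at $\sigma=0$. The deterministic function $\psi_\sigma(m)=\mathbb EF_\sigma(m)$ is invariant under permutations of the coordinates of $m$, because $\rho$ and the law of $S$ are invariant under permutations of the users.

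**Lemma 4.** *Suppose $\kappa\le\kappa_0$ wherever $\rho>0$. On $\Omega$, outside an event of probability at most $e^{-K}$, every non-empty cell satisfies*
$$|G_\sigma(m)+H(m)-\psi_\sigma(m)|\le CK\Big(\frac1L+\kappa_0\sqrt{\ln(2L+1)}\Big).$$
*Here $C=C(\beta,\sigma_0)$, and $K$ must exceed a threshold that does not depend on $n,\sigma,\rho$ or $\kappa_0$.*

*Proof.* By (6), $|G_\sigma(m)+H(m)-F_\sigma(m)|\le CK/L$ on $\Omega$.

The gradient of $\|SX\|_F^2/2n$ in $S$ is $SXX^{\mathsf T}/n$. On the convex set $\{\|S\|\le\Lambda\}$, the function $F_\sigma(m)$ is therefore $\Lambda\kappa_0K$-Lipschitz in the Frobenius norm. Compose it with the Euclidean projection onto that set, and call the result $\tilde F$. Then $\tilde F$ is globally Lipschitz with the same constant, and equals $F_\sigma(m)$ on $\Omega$. Since $\|X\|_F^2\le nK$,
$$|\mathbb E\tilde F-\psi_\sigma(m)|\le K\,\mathbb E\big[\|S\|^2;\|S\|>\Lambda\big]\to0 .$$
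Gaussian concentration gives
$$\mathbb P\big(|\tilde F-\mathbb E\tilde F|>u\kappa_0K\big)\le2e^{-Nu^2/2\Lambda^2}.$$
Take $u=C\sqrt{\ln(2L+1)}$ and sum over the cells. ∎

Applied to the true posterior, Lemma 4 shows that $m^*$ solves a least-squares problem among vectors with its own histogram. A related link between Bayesian and penalised estimation was derived for log-concave priors in [15].

**Lemma 5.** *For every $\delta>0$ there are $c,\epsilon>0$ such that, w.h.p., every $m\in[-1,1]^K$ with $d(\mathcal L(m),\mathcal L_{\bar E})\le\epsilon$ and $\|m-m^*\|^2\ge\delta K$ satisfies*
$$H(m)\ge H(m^*)+cK .$$

*Proof.* We use $\ell$ replicas at $\sigma=\sigma_0$. Let $\omega$ denote an error, changing from line to line, that can be made arbitrarily small by taking $\epsilon$ small, $L$ large, then $\ell$ large, and finally $K$ large.

Let $\rho_\ell$ be the indicator that $|b^a\cdot b^{a'}/K-q|\le\ell^{-2}$ for all $a\ne a'$. Let $\Pi$ be the orthogonal projection onto $(1,\dots,1)^\perp$, so that $X=\mathbf B\Pi$. Wherever $\rho_\ell=1$,
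$$\|X^{\mathsf T}X/K-(1-q)\Pi\|\le1/\ell,\qquad\kappa\le2/\sqrt\ell .\tag{7}$$

Draw $\ell$ independent samples from the true posterior. By Lemma 2(a) and Markov's inequality, w.h.p. they satisfy $\rho_\ell=1$ and $\|\bar b-m^*\|^2\le4K/\ell$ with conditional probability at least $1/2$. Some cell near $m^*$ therefore has probability at least $\frac12(2L+1)^{-K}$. Its grid point $m^0$ obeys
$$\|m^0-m^*\|\le\omega\sqrt K,\qquad G_{\sigma_0}(m^0)\ge\sigma_0^2\ln Z-\omega K .\tag{8}$$

Let $m$ be as in the statement. By Lemma 3, some permutation $m'$ of $m^0$ lies within $\omega\sqrt K$ of $m$. In the cell of $m'$ we have $\|\bar b\|^2\le(q+\omega)K$ and $\|\bar b-m^*\|^2\ge(\delta-\omega)K$. Hence
$$\frac1\ell\sum_a\|b^a-m^*\|^2=K-\|\bar b\|^2+\|\bar b-m^*\|^2\ge(1-q+\delta/2)K .$$
Each term of the sum is at most $4K$. So at least $\delta\ell/16$ replicas have $\|b^a-m^*\|^2>(1-q+\delta/4)K$.

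By Lemma 2(b), the cell of $m'$ has probability at most $2^\ell e^{-c_1\delta\ell K/16}$, where $c_1>0$ depends only on $\delta$ and the model. Thus
$$G_{\sigma_0}(m')\le\s_0^2\ln Z-(\sigma_0^2c_1\delta/16-\omega)K .$$
Since $\psi_{\sigma_0}(m')=\psi_{\sigma_0}(m^0)$, Lemma 4 and (8) give $H(m')-H(m^0)\ge(\sigma_0^2c_1\delta/16-\omega)K$. The Lipschitz bound on $H$ completes the proof. ∎

We can now state the condition on the coupling. Define the multi-overlaps and their distance from the Nishimori values by
$$Q_{a_1\dots a_j}=\frac1K\sum_kb_k^{a_1}\cdots b_k^{a_j},\qquad D(\mathbf B)=\sum_{j\ge1}2^{-j}n^{-j}\sum_{a_1,\dots,a_j}\big(Q_{a_1\dots a_j}-q_j(\bar E)\big)^2 .$$
The quantity $D$ does not involve $S$, $y$, $b^0$ or $\sigma$. With $M_j=K^{-1}\sum_k\bar b_k^{\,j}$ and $\Delta=\sum_j2^{-j}(M_j-q_j(\bar E))^2$,
$$\Delta\le D\le\Delta+2\kappa,\qquad\kappa^2\le4D .\tag{9}$$

To check (9), average over $a_1,\dots,a_j$. The mean of $Q_{a_1\dots a_j}$ is $M_j$, and its variance is
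$$K^{-2}\sum_{k,l}\Big[\big(\bar b_k\bar b_l+(XX^{\mathsf T})_{kl}/n\big)^j-(\bar b_k\bar b_l)^j\Big]\le j\kappa .$$
This gives the first pair of inequalities. The last follows from $X^{\mathsf T}X/K=\Pi\,(Q_{aa'}-q)_{a,a'}\,\Pi$.

**Theorem 1.** *Let $(\beta,\sigma_0)$ be regular and $\delta>0$. There are constants $\eta,n_0>0$ and events $\Omega_K$, holding w.h.p., with the following property. For every $\sigma\ge0$, every $n\ge n_0\sigma^2$ and every coupling $\rho$,*
$$P_{\sigma,\rho}\big(D(\mathbf B)\le\eta\ \text{ and }\ \|\bar b-m^*\|^2>\delta K\big)\le e^{-K}$$
*on $\Omega_K$, outside an event of probability at most $e^{-K}$.*

*Proof.* Take $c,\epsilon$ from Lemma 5. Now let $\omega$ denote an error that can be made arbitrarily small by taking $L$ large and then $\eta$ small. Let $\Omega_K$ be the intersection of $\Omega$, the event of Lemma 5, and the event $d(\mathcal L(m^*),\mathcal L_{\bar E})\le1/L$. For the finitely many $K$ below the threshold of Lemma 4, let $\Omega_K$ be empty.

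Apply Lemma 4 to $\rho\,\mathbf 1\{D\le\eta\}$. By (9) we may take $\kappa_0=2\sqrt\eta$.

Consider a configuration with $\rho>0$, $D\le\eta$ and $\|\bar b-m^*\|^2>\delta K$, and put $m=[\bar b]$. Laws on $[-1,1]$ form a compact set and are determined by their moments. So (9) gives $d(\mathcal L(\bar b),\mathcal L_{\bar E})\le\omega$, and Lemma 5 gives
$$H(m)\ge H(m^*)+(c-\omega)K .$$
On the other hand, some permutation $m'$ of $m$ lies within $\omega\sqrt K$ of $m^*$. It satisfies $H(m')\le H(m^*)+\omega K$. Its cell is non-empty, and $\psi_\sigma(m')=\psi_\sigma(m)$. For suitable $L$ and $\eta$, Lemma 4 therefore yields
$$G_\sigma(m)\le G_\sigma(m')-cK/2 .$$

If $\sigma=0$, the cell of $m$ contains no minimiser of the energy. If $\sigma>0$, it has probability at most $e^{-cnK/2\sigma^2}$. Sum over the cells and take $n_0=2(1+\ln(2L+1))/c$. ∎

The constants are uniform in $n$, so the limits $n\to\infty$ and $K\to\infty$ may be taken in either order or together. Together with (9) and Lemma 3, the theorem gives an exact criterion. Along any sequence with $K\to\infty$ and $\sigma^2/n\to0$, with limits in probability,
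$$D\to0\quad\Longleftrightarrow\quad\kappa\to0\ \text{ and }\ \|\bar b-m^*\|^2/K\to0 .$$
This is a rigorous counterpart of the hypothesis of [4], with the whole family of multi-overlap conditions in place of a single condition.

The parameter $\bar E$ can be estimated from the received power, as suggested by [1]. Let $\hat\sigma^2$ be the least positive multiple of $1/K$ that is at least $(\|y\|^2-K)/N$. Let $\hat E$ be the least global minimiser of $\mathcal I$ at parameters $(K/N,\hat\sigma)$. Define $\hat D$ as $D$, with $\hat E$ in place of $\bar E$.

**Corollary.** *Let $(\beta,\sigma_0)$ be regular and fix any $\sigma\ge0$. Draw $\mathbf B$ from (2) with*
$$\rho=\mathbf 1\{\hat D\le1/K+8/n\}.$$
*As $n,K\to\infty$ in any manner, $\mathbb E\|\bar b-m^*\|^2/K\to0$. The bit error rate of $\operatorname{sign}\bar b$ tends to the optimal value $\Phi(-\sqrt{\bar E})$.*

*Proof.* We first check that the constraint can be met. Draw $m_k$ independently from $\mathcal L_{\hat E}$, and then draw the $b_k^a$ independently with means $m_k$. For distinct indices, $Q_{a_1\dots a_j}$ has mean $q_j(\hat E)$ and variance at most $1/K$. At most a fraction $\binom j2/n$ of the index tuples have a repetition, and each contributes at most 4. So the mean of $\hat D$ is at most $1/K+8/n$.

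Next, $\hat\sigma\to\sigma_0$ in probability, and regularity gives $\hat E\to\bar E$. Hence, for each $\eta$, the constraint implies $D\le\eta$ w.h.p. Also, w.h.p. $\hat\sigma^2$ lies in a fixed set of $O(K)$ values. Apply Theorem 1 to each of the corresponding non-random couplings and take a union bound.

Given the data, $\bar b$ is independent of $b^0$. The excess bit error rate is therefore at most $K^{-1}\mathbb E\sum_k|\bar b_k-m_k^*|$, which tends to zero. The optimal rate $\frac12(1-\mathbb E|m_1^*|)$ tends to $\Phi(-\sqrt{\bar E})$ by Lemma 3. ∎

## IV. Attractive couplings

The couplings used in practice act on one user at a time,
$$\rho(\mathbf B)=\exp\Big(n\sum_kW(\bar b_k)\Big).$$
We take $W$ continuous on $[-1,1]$ and continuously differentiable in the interior. We call $W$ *attractive* if $W(m)-gm^2/2$ is convex for some $g>0$. The choice $W(m)=gm^2/2$ is a pairwise interaction of strength $g/n$, the form postulated for the messages in [1].

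Fix $\sigma>0$ and put $\theta=\sigma_0^2/\sigma^2$. For a probability measure $\nu$ on $\{\pm1\}^K$, let $m(\nu)$ be its mean and $\operatorname{Ent}(\nu)$ its entropy. Set
$$\mathcal F_\sigma(\nu)=\operatorname{Ent}(\nu)-\nu(H)/\sigma^2 .$$
Let $n\to\infty$ at fixed $K$. By Sanov's theorem, the empirical measure of the replicas concentrates on the maximisers of
$$\mathcal F_\sigma(\nu)+\sum_kW(m_k(\nu)).\tag{10}$$
We call the means of these maximisers *centres*. They are the possible limits of $\bar b$. For the pairwise coupling, the centres are exactly the maximisers of the local entropy [5],
$$\ln\sum_b\exp\big(-H(b)/\sigma^2-g\|b-m\|^2/2\big).$$

Let $W$ be attractive and let $\nu$ maximise (10), with mean $m$. Restrict to the subcube on which the bits with $|m_k|=1$ are frozen, and put $x_k=W'(m_k)$ for the other bits. Maximality and convexity give, for every $\nu'$ on that subcube,
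$$\big[\mathcal F_\sigma(\nu)+x\cdot m\big]-\big[\mathcal F_\sigma(\nu')+x\cdot m(\nu')\big]\ge\tfrac g2\|m(\nu')-m\|^2 .$$
So $\nu\propto e^{-H/\sigma^2+x\cdot b}$ on the subcube, and the left side is a relative entropy:
$$\operatorname{KL}(\nu'\|\nu)\ge\tfrac g2\|m(\nu')-m\|^2 .\tag{11}$$
Applying (11) to small linear tilts of $\nu$ shows that $\|\operatorname{Cov}\nu\|\le1/g$.

**Theorem 2.** *Let $(\beta,\sigma_0)$ be regular, $\sigma>0$ and $W$ attractive. Unless*
$$\lim_{u\to\pm\infty}\frac{W'(\tanh u)}u=1-\frac{\sigma_0^2}{\sigma^2},\tag{12}$$
*there is $\delta>0$ such that, w.h.p., every centre $m$ has $\|m-m^*\|^2\ge\delta K$. In particular this conclusion holds for every attractive $W$ when $\sigma<\sigma_0$, and for $W(m)=gm^2/2$ with $g>0$ whenever $\sigma\ne\sigma_0$.*

*Proof.* Work on $\Omega$, with $\nu,m,x$ as above. Take a bit with $m_k=\tanh u_k\in(-1,1)$. Its local field is the affine function
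$$A_k(b)=x_k+\sigma^{-2}S_k\cdot\Big(y-\sum_{l\ne k}S_lb_l\Big),$$
which is $\Lambda^2/\sigma^2$-Lipschitz.

Let $\nu^\pm$ be $\nu$ conditioned on $b_k=\pm1$, with means $m^\pm$. Flipping $b_k$ shows that $e^{2u_k}=\nu^-(e^{2A_k})$ and $e^{-2u_k}=\nu^+(e^{-2A_k})$. By Jensen's inequality,
$$A_k(m^-)\le u_k\le A_k(m^+).$$
Also $\operatorname{KL}(\nu^\pm\|\nu)=\ln\frac2{1\pm m_k}\le\ln2+2|u_k|$, so (11) bounds $\|m^\pm-m\|$. Since $A_k(m)=x_k+\sigma^{-2}(f_k(m)+\|S_k\|^2m_k)$, we obtain
$$\big|u_k-W'(m_k)-f_k(m)/\sigma^2\big|\le C\sqrt{1+|u_k|},\tag{13}$$
with $C$ depending only on $\Lambda,\sigma$ and $g$.

Suppose the conclusion fails. We can then choose sizes $K\to\infty$, realisations in $\Omega$ along which the convergence in Lemma 3 holds, and centres with $\|m-m^*\|^2=o(K)$. As $f$ is $\Lambda^2$-Lipschitz, the pairs $(m_k,f_k(m))$ have the limiting law of Lemma 3 as well.

For every real $u$, the point $(\tanh u,\ \sigma_0^2(u-\bar E\tanh u))$ lies in the support of that law. Passing to the limit in (13) gives
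$$\big|(1-\theta)u+\theta\bar E\tanh u-W'(\tanh u)\big|\le C\sqrt{1+|u|}.$$
This implies (12). Finally, (12) is impossible if $\theta>1$ and $W'$ is increasing, or if $\theta\ne1$ and $W'$ is bounded. ∎

Condition (12) says that the coupling has to change the entropy of the replicas. When the noise is overestimated, an attractive coupling can do this. Let
$$h(m)=-\tfrac{1+m}2\ln\tfrac{1+m}2-\tfrac{1-m}2\ln\tfrac{1-m}2,\qquad\phi(v)=\frac v{(\sigma^2+v)(\sigma_0^2+v)},\qquad\bar v=\beta(1-q).$$

**Theorem 3.** *Let $(\beta,\sigma_0)$ be regular and $\sigma>\max(\sigma_0,\,1-\sigma_0,\,\beta/\sigma_0)$. Then*
$$W(m)=-\Big(1-\frac{\sigma_0^2}{\sigma^2}\Big)\Big[h(m)+\tfrac12\phi(\bar v)m^2\Big]\tag{14}$$
*is attractive, and the maximum of $\|m-m^*\|^2/K$ over its centres tends to zero in probability.*

If $\sigma_0^2\ge\max(1/4,\beta)$, the hypothesis on $\sigma$ is simply $\sigma>\sigma_0$. This includes the test case $\beta=\sigma_0^2=1/4$ of [1]. At regular points in this range, Theorems 2 and 3 show that an attractive coupling can correct a wrong noise level exactly when that level is too high.

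The proof uses three estimates on the TAP functional
$$T_\sigma(m)=h(m)-\frac{H(m)}{\sigma^2}-\frac N2\ln\Big(1+\frac{v(m)}{\sigma^2}\Big),\qquad v(m)=\frac{K-\|m\|^2}N .$$
For a vector, $h(m)$ means $\sum_kh(m_k)$. Under a nondegeneracy condition, the matched TAP functional is known to have a local maximiser near the posterior mean [16]. For spherical priors it is globally exact [17]. We prove the global estimates that we need.

We write $\pi_m$ for the product measure on $\{\pm1\}^K$ with mean $m$. We also use the Gaussian integral
$$\mathbb E\,e^{-\|u+\zeta\|^2/2\sigma^2}=\det(I+\Gamma/\sigma^2)^{-1/2}\,e^{-\frac12u^{\mathsf T}(\sigma^2I+\Gamma)^{-1}u},\qquad\zeta\sim\mathcal N(0,\Gamma).\tag{15}$$

**Lemma 6.** *For all $\sigma,\epsilon>0$ there is $\epsilon'>0$ such that, w.h.p., every $\nu$ with $\|\operatorname{Cov}\nu\|\le\epsilon'K$ satisfies $\mathcal F_\sigma(\nu)\le T_\sigma(m(\nu))+\epsilon K$.*

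*Proof.* Let $\tilde m$ be a point of the grid of mesh $1/L$ with no coordinate equal to $\pm1$. For $\ell$ replicas, let $\tilde X$ have columns $b^a-\tilde m$. By (15), the random variable
$$\sum_{\mathbf B}\pi_{\tilde m}^{\otimes\ell}(\mathbf B)\,e^{-\|S\tilde X\|_F^2/2\sigma^2}\det\big(I+\tilde X^{\mathsf T}\tilde X/N\sigma^2\big)^{N/2}$$
has mean one. So w.h.p. it is at most $(4L)^K$ for all such $\tilde m$.

Given $\nu$ with mean $m$, choose $\tilde m$ within $1/L$ of $m$ in each coordinate. The Gibbs variational inequality, applied to $\nu^{\otimes\ell}$, gives
$$-\operatorname{KL}(\nu\|\pi_{\tilde m})-\frac{\nu\big(\|S(b-\tilde m)\|^2\big)}{2\sigma^2}+\frac N{2\ell}\,\nu^{\otimes\ell}\Big(\ln\det\big(I+\tilde X^{\mathsf T}\tilde X/N\sigma^2\big)\Big)\le\frac{K\ln4L}\ell .$$
We estimate the three terms in turn.

- We have $\operatorname{KL}(\nu\|\pi_{\tilde m})=h(m)-\operatorname{Ent}(\nu)+\operatorname{KL}(\pi_m\|\pi_{\tilde m})$. The last term is at most $\sum_k(m_k-\tilde m_k)^2/(1-\tilde m_k^2)\le K/L$.
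- On $\Omega$, $\frac12\nu(\|S(b-\tilde m)\|^2)\le\nu(H)-H(m)+\Lambda^2K/L^2$.
- Restricting the matrix to $(1,\dots,1)^\perp$ can only lower the determinant, and on that subspace $\tilde m$ may be replaced by $m$. Each inner product $(b^a-m)\cdot(b^{a'}-m)/N$ has mean $v(m)\delta_{aa'}$ and variance $O(\epsilon')$. So the averaged log-determinant is at least $(\ell-1)\ln(1+v(m)/\sigma^2)-C_\ell\sqrt{\epsilon'}$.

Take $L$ large, then $\ell$ large, then $\epsilon'$ small. ∎

The next estimate uses Gordon's inequality [18] through exponential moments, a device used by Stojnic [19]. Put $d_0(m)=\inf_{E\ge0}d(\mathcal L(m),\mathcal L_E)$.

**Lemma 7.** *For every $\epsilon>0$, w.h.p. $T_{\sigma_0}(m)\le\ln Z+\epsilon K$ for all $m\in[-1,1]^K$. Moreover, there is $c>0$ such that, w.h.p., $T_{\sigma_0}(m)\le\ln Z-cK$ whenever $d_0(m)\ge\epsilon$.*

*Proof.* On $\Omega$, rounding to the grid of mesh $1/K$ changes $T_{\sigma_0}$ by $o(K)$ and $d_0$ by $o(1)$. On that grid $\|m\|^2$ takes at most $K^3+1$ values. Fix one of them, say $a^2N$. Let $\mathcal M$ be a set of grid points of this norm, and put $\tau=\sigma_0^2+K/N-a^2$.

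Treat $y$ as a fixed vector, and let only $S$ be random. For any $r\ge0$,
$$-H(m)/\sigma_0^2\le\min_{\|u\|=r}u\cdot(Sm-y)+\sigma_0^2r^2/2 .$$
Let $\gamma\in\mathbb R$, $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^K$ be standard Gaussian, independent of each other and of $S$. Gordon's inequality states that
$$\max_{m\in\mathcal M}\min_{\|u\|=r}\big[u\cdot(Sm-y)+h(m)\big]+ra\gamma$$
is stochastically dominated by
$$\max_{m\in\mathcal M}\min_{\|u\|=r}\big[u\cdot(a\xi-y)+r\,\zeta\cdot m/\sqrt N+h(m)\big].$$

Put $x=r\zeta/\sqrt N$. By Pinsker's inequality,
$$x\cdot m+h(m)\le\sum_k\ln(2\cosh x_k)-\tfrac12\|m-\tanh x\|^2 .$$
Taking exponential moments gives
$$\mathbb E_S\max_{m\in\mathcal M}e^{h(m)-H(m)/\sigma_0^2}\le2^K\lambda\;\mathbb E\,e^{r^2\tau/2-rR},\qquad R=\|y-a\xi\| .\tag{16}$$
Here $\lambda$ is the mean of $\exp(-\frac12\min_{m\in\mathcal M}\|m-\tanh x\|^2)$ after the law of $x$ is tilted by $\prod_k\cosh x_k$. Under the tilted law the $\tanh x_k$ are independent, with law $\mathcal L_{r^2/N}$.

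Always $\lambda\le1$. Suppose that $d_0\ge\epsilon/2$ on $\mathcal M$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathcal L(\tanh x)$ lies within $\epsilon/4$ of $\mathcal L_{r^2/N}$ except with exponentially small probability, uniformly in $r$. Then $\lambda\le3e^{-c'K}$, with $c'=c'(\epsilon)>0$.

Now tilt the law of $\xi$ by $e^{-R^2/2\tau}$, and denote the new average by $\tilde{\mathbb E}$. The vector $y-a\xi$ remains Gaussian, with variance $s^2=a^2\tau/(a^2+\tau)$ per coordinate. So $R-\tilde{\mathbb E}R$ is sub-Gaussian with parameter $s^2$. Choosing $r=\tilde{\mathbb E}R/\tau$ gives
$$\mathbb E\,e^{r^2\tau/2-rR}=\mathbb E\,e^{-R^2/2\tau}\cdot\tilde{\mathbb E}\,e^{(R-\tilde{\mathbb E}R)^2/2\tau}\le\sqrt{1+a^2/\tau}\;\mathbb E\,e^{-R^2/2\tau}.$$
The integral of $\mathbb E\,e^{-R^2/2\tau}$ over $y\in\mathbb R^N$ is $(2\pi\tau)^{N/2}$.

In model (1), the density of $y$ given $S$ is $2^{-K}(2\pi\sigma_0^2)^{-N/2}Z$. Integrating (16) over $y$ therefore shows that, in that model,
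$$\mathbb E\Big[Z^{-1}\max_{m\in\mathcal M}e^{T_{\sigma_0}(m)}\Big]\le C .$$
The bound improves to $Ce^{-c'K}$ when $d_0\ge\epsilon/2$ on $\mathcal M$. Sum over the values of the norm and apply Markov's inequality. ∎

**Lemma 8.** *For $\sigma\ge\sigma_0$ and $\epsilon>0$, w.h.p. there is a measure $\nu$ with $\|m(\nu)-m^*\|^2\le\epsilon K$ and $\mathcal F_\sigma(\nu)\ge T_\sigma(m^*)-\epsilon K$.*

*Proof.* Use $\rho_\ell$, $m^0$ and $\omega$ as in the proof of Lemma 5. By (8), Lemma 4 and Lemma 7,
$$\frac{\psi_{\sigma_0}(m^0)}{\sigma_0^2}\ge\ln Z+\frac{H(m^*)}{\sigma_0^2}-\omega K\ge h(m^*)-\frac N2\ln\Big(1+\frac{\bar v}{\sigma_0^2}\Big)-\omega K .$$

Put $t=(\sigma_0^2+\bar v)/(\sigma^2+\bar v)\le1$, so that $\sigma_0^2+(1-t)\bar v=t\sigma^2$. Write $S=\sqrt t\,S'+\sqrt{1-t}\,S''$, with $S'$ and $S''$ independent copies of $S$. By (7), the eigenvalues of $X^{\mathsf T}X/N$ on $(1,\dots,1)^\perp$ are within $\omega$ of $\bar v$. Applying (15) to each row of $S''X$ gives
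$$\mathbb E_{S''}\,e^{-\|SX\|_F^2/2\sigma_0^2}\le\Big(\frac{t\sigma^2}{\sigma_0^2}\Big)^{-N\ell/2}\exp\Big(-\frac{\|S'X\|_F^2}{2\sigma^2}+\omega\ell K(1+\|S'\|^2)\Big).$$
Note that $t\sigma^2/\sigma_0^2=(1+\bar v/\sigma_0^2)/(1+\bar v/\sigma^2)$. By Jensen's inequality in $S''$, every non-empty cell satisfies
$$\frac{\psi_{\sigma_0}(m)}{\sigma_0^2}+\frac N2\ln\Big(1+\frac{\bar v}{\sigma_0^2}\Big)\le\frac{\psi_\sigma(m)}{\sigma^2}+\frac N2\ln\Big(1+\frac{\bar v}{\sigma^2}\Big)+\omega K .$$
Taking $m=m^0$ and using Lemma 4 at level $\sigma$, we obtain $G_\sigma(m^0)/\sigma^2\ge T_\sigma(m^*)-\omega K$.

Let $\nu$ be the one-replica marginal of $P_{\sigma,\rho_\ell}$ conditioned on the cell of $m^0$. That measure is symmetric in the replicas. So $m(\nu)$ is within $1/L$ of $m^0$ in each coordinate, and subadditivity of entropy gives $\mathcal F_\sigma(\nu)\ge G_\sigma(m^0)/\sigma^2$. ∎

*Proof of Theorem 3.* We have $\phi\le(\sigma+\sigma_0)^{-2}<1$ and $-h''\ge1$. So $W$ is attractive, with $g=(1-\theta)(1-\phi(\bar v))$. Direct substitution gives
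$$T_\sigma(m)+\sum_kW(m_k)=\theta\,T_{\sigma_0}(m)+\frac N2J(v(m)),\qquad J'(v)=(1-\theta)\big(\phi(\bar v)-\phi(v)\big).$$
The function $\phi$ is strictly increasing on $[0,\sigma\sigma_0]$, which contains $[0,K/N]$ for large $K$. On this interval $J$ has its unique maximum at $\bar v$.

All errors below hold in probability, uniformly over the centres. Let $\nu$ maximise (10), with mean $m$. Since $\|\operatorname{Cov}\nu\|\le1/g$, Lemma 6 bounds the maximum of (10) from above. Lemma 8 and the continuity of $W$ bound it from below. Together they give
$$\theta\,T_{\sigma_0}(m)+\frac N2J(v(m))\ge\theta\,T_{\sigma_0}(m^*)+\frac N2J(\bar v)-o(K).$$

By Lemma 2(a), Lemma 6 also applies to the true posterior, for which $\mathcal F_{\sigma_0}=\ln Z$. With Lemma 7, this gives $T_{\sigma_0}(m^*)=\ln Z+o(K)$ and $T_{\sigma_0}(m)\le\ln Z+o(K)$. The last display then forces
$$v(m)\to\bar v,\qquad T_{\sigma_0}(m)=\ln Z+o(K).$$

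The second part of Lemma 7 now gives $d_0(m)\to0$. Since $\|m\|^2/K\to q$ and $q(\cdot)$ is strictly increasing, $\mathcal L(m)\to\mathcal L_{\bar E}$. By Lemma 3, $h(m)=h(m^*)+o(K)$. Comparing $T_{\sigma_0}(m)$ with $T_{\sigma_0}(m^*)$ gives $H(m)=H(m^*)+o(K)$. Lemma 5 now yields $\|m-m^*\|^2=o(K)$. ∎

## V. Conclusions

For Gaussian chips, and off the first-order line, the cancellation of the assumed noise level found in [1] has an exact counterpart in a replicated Gibbs measure. Once the multi-overlaps are fixed at their Nishimori values, the assumed level affects the free energy of the differences between replicas, but no longer affects their limiting average. That average is the optimal estimate even when the replicas are constrained ground states.

For attractive single-site couplings of infinitely many replicas, the sign of the mismatch matters. Underestimated noise cannot be corrected in mean square, and the usual local entropy is suboptimal in that sense at every wrong noise level. Noise overestimated beyond the threshold of Theorem 3 is corrected exactly by the entropic coupling (14).

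We have not determined whether a repulsive single-site coupling can correct every underestimated noise level, or what happens between $\sigma_0$ and the threshold of Theorem 3. The dynamics of these replicated systems also remains to be studied.
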